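# No Regret with Logarithmically Many Switches: Fictitious Play on Network Aggregative Games with Self-Loops

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents who learn over a communication network must tell their neighbours whenever they change action. Hussain and Belardinelli proved that continuous time Fictitious Play (FP) has no regret in every Network Aggregative (NA) game without self-loops. That guarantee does not limit how often agents switch, and it fails in discrete time.

We show that the excluded self-loops can repair both defects. If every agent has a reinforcing self-loop, however weak, then from almost every initial condition FP switches only $O(\log T)$ times up to time $T$. A deterministic discrete time version, in which neighbours take turns, then has regret $O(\log T)$.

In games without self-loops, a vanishing bonus for the action in use has the same effect. It gives no regret, in continuous and in discrete time, within any budget of switches that grows faster than $\log T$. No rule of play in pure actions can guarantee this with $O(\log T)$ switches. Finally, on networks of polynomial growth, our bound on each agent's regret does not depend on the number of agents, which may be infinite.

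## KEYWORDS

Fictitious Play, Network Games, Regret, Switching Costs

## 1 INTRODUCTION

Learning in games with many players often fails to settle at an equilibrium. It is therefore valuable to have guarantees that survive cycles and chaos. The standard one is *no regret*: in the long run, each agent earns as much as their best fixed action would have earned.

Hussain and Belardinelli [13] studied this property in Network Aggregative games, where each agent responds to a weighted average of their neighbours' strategies. Their main result [13, Theorem 2] is that, if no agent is their own neighbour, the average regret of continuous time FP tends to zero for all payoff matrices.

This guarantee is fragile. Already in Matching Pennies the agents switch at a constant rate forever, so any cost per switch or per message adds a linear loss. If the agents update in rounds, the regret itself can be linear (Example 1). This leads to our question:

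*Can Fictitious Play keep its regret guarantee when agents communicate rarely and at discrete times? How few messages suffice, and does the answer depend on the size of the network?*

**Model and Contributions.** We allow self-loops and measure their effect by one number $\kappa$ (Definition 2). It is zero in the setting of [13, Theorem 2], and positive when playing an action makes that action more attractive. We also allow a *habit*, which is a small bonus credited to the action in use.

Our main results are Theorems 1 and 2. They bound regret and switching together, in continuous and in discrete time. The table gives the order of regret plus number of switches up to time $T$. Its lower bounds hold, in suitable games, for every rule of play in pure actions.

| Self-loops | Upper bound | Lower bound |
|---|---|---|
| $\kappa>0$ | $O(\log T)$, with no habit | $\Omega(\log T)$ |
| $\kappa=0$ | $O(\sqrt{T\log T})$, with a vanishing habit | $\Omega(\sqrt T)$ |
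| $\kappa<0$ | none below linear is possible | $\Omega(T)$ |

For $\kappa=0$ we also determine the price of a given accuracy. With $N$ agents and $n$ actions, average regret $\varepsilon$ costs $O(nN\varepsilon^{-1}\log T)$ switches, and the dependence on $N$, $\varepsilon$ and $T$ is optimal. In Theorem 2, $N$ is replaced by a weighted count of the agents near the agent under study.

The proofs rest on one mechanism. Under reinforcement, every switch expands volume in the space of cumulative payoffs by a definite factor. Orbits do not merge, and the available volume grows only polynomially in time. Hence switches must be rare.

**Related Work.** **Network Aggregative Games** were introduced in [21]. FP on networks is studied in [9, 13].

**The regret of Fictitious Play** vanishes in continuous time against arbitrary opponents [11, 19]; see also [20]. Thus merely admitting self-loops in [13, Theorem 2] is not new. The closest earlier results are those of Fudenberg and Levine [11] and Monderer, Samet and Sela [19], who show that discrete time FP has no regret *provided that* switches are infrequent. We use their argument, and our contribution is to prove its hypothesis, with sharp rates.

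Standard discrete time FP can be slow even in zero-sum games [2, 7, 24]. Resampling the history in every round gives no regret [15]. Random inertia gives convergence in potential games [17].

**Learning with few switches** is well understood against opponents who do not react to the learner [3, 14], but neighbours in a network do react. Regularised optimistic methods now achieve constant regret in self-play [1, 16, 22]. They use mixed strategies and expected payoffs in every round, whereas our agents exchange only pure actions, and only when these change.

**Volume arguments** appear for zero-sum FP in [23] and for regularised learning in [6, 10]. That alternating updates preserve volume is used in [4]. The matrix in our proof of Lemma 2 is the saltation matrix of non-smooth dynamics [8]. Our comparison of a region with its boundary is inspired by Holley and Stroock [12]. We are not aware of earlier work that uses expansion to count the switches of a learning rule.

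## 2 PRELIMINARIES

### 2.1 Network Aggregative Games

Each agent has $n\ge2$ actions. We write $\Delta$ for the simplex of mixed strategies and $e_i$ for its vertices.

**Definition 1 (NA Game).** *An NA game consists of a set of agents, a row stochastic matrix $W=(w^{\mu\nu})$ and payoff matrices $A^\mu\in[0,1]^{n\times n}$. At a strategy profile $m$, agent $\mu$ has reference $\sigma^\mu=\sum_\nu w^{\mu\nu}m^\nu$ and payoff $m^\mu\cdot A^\mu\sigma^\mu$.*

We call $\nu$ a *neighbour* of $\mu$ if $w^{\mu\nu}>0$. Let $d(\mu,\nu)$ be the length of a shortest chain of neighbours from $\mu$ to $\nu$, and let $B_r(\mu)=\{\nu:d(\mu,\nu)\le r\}$.

As in [13], regret is measured with the reference held fixed:

$$\mathrm{Reg}^\mu(T)=\max_i\int_0^T\big(e_i-m^\mu(t)\big)\cdot A^\mu\sigma^\mu(t)\,dt.\tag{1}$$

Agent $\mu$ has *no regret* if $\mathrm{Reg}^\mu(T)/T\to0$.

**Definition 2 (Reinforcement).** *The reinforcement of an NA game is*

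$$\kappa=\inf_\mu\ \min_{i\ne j}\ w^{\mu\mu}\big(A^\mu_{ii}+A^\mu_{jj}-A^\mu_{ij}-A^\mu_{ji}\big)\in[-2,2].$$

Without self-loops, $\kappa=0$. On a finite network, $\kappa>0$ is an open condition. It holds if all agents have self-loops and their matrices have strictly increasing differences. It also holds in some games where pure play can never come to rest (Section 5.2).

### 2.2 Fictitious Play in Continuous and Discrete Time

We describe FP through cumulative payoffs, or *scores*, as in [18]. A *leader* of a score $y\in\mathbb R^n$ is an action whose coordinate is largest. A *habit* is a sequence $1\ge\varepsilon_1\ge\varepsilon_2\ge\dots\ge0$. We put $\varepsilon(t)=\varepsilon_{\lceil t\rceil}$ and $H(T)=\int_0^T\varepsilon(t)\,dt$.

**Definition 3 (NA-CTFP).** *A measurable path $m$ is an NA-CTFP if, for every $\mu$ and almost every $t$, the strategy $m^\mu(t)$ is supported on the leaders of*

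$$y^\mu(t)=y^\mu(0)+\int_0^t\big(A^\mu\sigma^\mu(\tau)+\varepsilon(\tau)\,m^\mu(\tau)\big)\,d\tau.\tag{2}$$

With zero habit this is the process of [13]. Its initial period of arbitrary play is summarised by $y^\mu(0)$.

For discrete time, colour the agents with finitely many colours so that no agent shares a colour with a neighbour other than themselves.

**Definition 4 (NA-DTFP).** *Each agent displays the leader of their score. In round $t=1,2,\dots$ the colours are called in order. When called, agent $\mu$ reads the actions displayed by their other neighbours and holds them fixed in $\sigma^\mu$. The agent then runs their own equation (2) for one unit of time with habit $\varepsilon_t$. The actions displayed at the end of the round form the profile $s_t$ that is played.*

Regret is given by (1) with $m^\mu=e_{s^\mu_t}$ on $(t-1,t]$. An agent *switches in round $t$* if their leader changes during their turn. Only then do they need to send a message.

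**Remark 1.** A turn without a switch is the usual update $y^\mu\leftarrow y^\mu+A^\mu\sigma^\mu+\varepsilon_te_i$. In a turn with a switch, each of the agent's own actions is counted for the fraction of the turn in which it leads. This needs no communication. Without self-loops and habit, NA-DTFP is Brown's original alternating FP [5]. □

We write $S_\Lambda(T)$ for the total number of switches made up to time $T$ by the agents in a set $\Lambda$, and $S(T)$ when $\Lambda$ is the whole network. In discrete time each agent counts at most once per round.

**Example 1 (Matching Pennies).** Two agents with actions $\pm$ are each other's only neighbour. Agent 1 earns 1 for a match, agent 2 earns 1 for a mismatch, and all other payoffs are 0. Take zero habit, and let $p^\mu=y^\mu_+-y^\mu_-$.

In continuous time, $\dot p^1=\operatorname{sgn}p^2$ and $\dot p^2=-\operatorname{sgn}p^1$. So $|p^1|+|p^2|$ is constant, and every orbit other than the origin switches at a constant rate.

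In discrete time, every start with $p^1,p^2\in(0,1)$ repeats the cycle

$$(+,-),\ (+,-),\ (-,-),\ (-,+),\ (-,+),\ (+,+).$$

Agent 1 earns 2 per cycle, while either fixed action earns 3. Their regret is $T/6+O(1)$.

### 2.3 Assumptions

**Assumption 1.** In continuous time the number $N$ of agents is finite. In discrete time it may be countably infinite, and each agent has finitely many neighbours.

**Assumption 2.** For every $t$ we have $\kappa+2\varepsilon_t>0$. We write

$$\gamma_t=\log(1+\kappa+2\varepsilon_t).$$

This sequence is non-increasing, and $\gamma_t\ge\frac25(\kappa+2\varepsilon_t)$. Example 1 shows that the strict inequality is needed.

**Assumption 3.** The initial scores are independent, and $y^\mu(0)$ is uniform on $z^\mu+[0,1]^n$, where the vectors $z^\mu$ are arbitrary. We put $D^\mu=\max_iy^\mu_i(0)-\min_iy^\mu_i(0)$. There is no other randomness.

**Remark 2.** On a finite network, countably many such cubes cover the space of scores. Hence our almost sure statements hold for Lebesgue almost every initial score.

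They also hold for almost every average of the initial play in [13], provided that $W$ is invertible and no $A^\mu$ maps a non-zero vector of zero sum to a constant vector. Indeed, play depends only on score differences, and these are then an invertible affine function of that average. □

## 3 SWITCHING OF FICTITIOUS PLAY IN NETWORK AGGREGATIVE GAMES

This section collects three tools. The first is the classical regret calculation of [11, 19], with the habit included. The other two control switching and are proved in the Supplementary Material.

**Lemma 1 (Following the Leader).** *Let $v:[0,T]\to[0,1]^n$ and $m:[0,T]\to\Delta$ be measurable, and let $y(t)=y(0)+\int_0^t(v+\varepsilon m)$. Suppose that $m(t)$ is supported on the leaders of $y(t)$ for almost every $t$. With $D=\max_iy_i(0)-\min_iy_i(0)$,*

$$-H(T)\le\max_i\int_0^T(e_i-m)\cdot v\,dt\le D+H(T).$$

*Proof.* The function $M=\max_iy_i$ is Lipschitz. Whenever $i$ leads, $M-y_i$ attains its minimum value 0. So, for almost every $t$, we have $\dot M=\dot y_i$ for every leader $i$. Hence $\dot M=m\cdot v+\varepsilon\|m\|_2^2$, and

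$$M(T)-M(0)-H(T)\le\int_0^Tm\cdot v\le M(T)-M(0).$$

Every action satisfies $\int_0^Tv_i\le y_i(T)-y_i(0)\le M(T)-M(0)+D$. A leader at time $T$ satisfies $\int_0^Tv_i\ge M(T)-M(0)-H(T)$. Subtracting gives both bounds. □

**Lemma 2 (Switches Expand Volume).** *Let a finite set $\Lambda$ of agents follow (2) for one unit of time with habit $\varepsilon_t$, while all other agents keep fixed pure actions. For almost every start $y\in\mathbb R^{n|\Lambda|}$ the path is unique and pure, makes a finite number $k(y)$ of switches, and ends at a score $\Psi(y)$ with unique leaders. For every measurable $\phi\ge0$,*

$$\int\phi(\Psi(y))\,e^{\gamma_tk(y)}\,dy\le\int\phi(y)\,dy.\tag{3}$$

Inequality (3) shows that preimages of null sets are null. Such maps can therefore be composed almost everywhere. Applying (3) repeatedly gives the same inequality for the composition, with the exponents added along the orbit.

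For a set $\Lambda$, let $\partial\Lambda$ consist of the neighbours of its members that lie outside $\Lambda$. The next lemma says that a region can switch often only if its boundary does too.

**Lemma 3 (Region and Boundary).** *NA-DTFP is almost surely well defined. For every finite $\Lambda$ and every integer $T\ge1$,*

$$\mathbb E\Big[e^{\gamma_TS_\Lambda(T)}\,(nT)^{-S_{\partial\Lambda}(T)}\Big]\le(1+2T)^{n|\Lambda\cup\partial\Lambda|}.\tag{4}$$

## 4 FICTITIOUS PLAY ACHIEVES NO REGRET WITH FEW SWITCHES

We begin with continuous time. Part (a) below needs neither Assumption 2 nor Assumption 3. With zero habit it is the known bound, which contains [13, Theorem 2]. Part (b) is new.

**Theorem 1.** *Consider an NA game with $N$ agents, with or without self-loops.*

*(a) Every NA-CTFP satisfies $|\mathrm{Reg}^\mu(T)|\le D^\mu+H(T)$ for all $\mu$ and $T$.*

*(b) Almost surely the NA-CTFP is unique and uses only pure actions. For every integer $T\ge1$,*

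$$\mathbb E\,e^{\gamma_TS(T)}\le(1+2T)^{nN}.\tag{5}$$

*Proof.* Part (a) is Lemma 1 with $v=A^\mu\sigma^\mu$.

For (b), compose the maps of Lemma 2 for $t=1,\dots,T$, with $\Lambda$ the whole network. Each coordinate of each score grows at a rate in $[0,2]$. So an orbit starting in the unit cube of Assumption 3 ends in $\prod_\mu(z^\mu+[0,1+2T]^n)$. Take $\phi$ to be the indicator of this larger cube, and use $\gamma_t\ge\gamma_T$. □

In discrete time the number of agents can be replaced by a local quantity. Define

$$q=\frac{\log(nT)}{\log(nT)+\gamma_T},\qquad N_{\mathrm{eff}}(\mu,T)=\sum_\nu q^{\max\{d(\mu,\nu)-2,\,0\}}\le N,$$

where agents at infinite distance contribute zero.

**Theorem 2.** *Under NA-DTFP, for every agent $\mu$ and every integer $T\ge1$,*

$$|\mathrm{Reg}^\mu(T)|\le D^\mu+H(T)+2S_{B_1(\mu)}(T)\quad\text{almost surely},\tag{6}$$

$$\mathbb E\,e^{\gamma_TS_{B_1(\mu)}(T)}\le(1+2T)^{nN_{\mathrm{eff}}(\mu,T)}.\tag{7}$$

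*In particular, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|\mathrm{Reg}^\mu(T)|\le D^\mu+H(T)+\frac{2nN_{\mathrm{eff}}(\mu,T)\log(1+2T)+2\log(1/\delta)}{\gamma_T}.$$

*On a finite network, (5) holds for NA-DTFP as well.*

*Proof.* Concatenate the turns of agent $\mu$. This gives a path $\tilde m$ and a reference $\tilde\sigma$ to which Lemma 1 applies with $v=A^\mu\tilde\sigma$. In a round where nobody in $B_1(\mu)$ switches, $(\tilde m,\tilde\sigma)$ equals the pair actually played. In any other round the two integrands in (1) differ by at most 2. This proves (6).

For (7) we may assume $N_{\mathrm{eff}}<\infty$. Write $B_r=B_r(\mu)$, $S_r=S_{B_r}(T)$, $K=\log(nT)$ and $V=(1+2T)^n$. Since $\partial B_r=B_{r+1}\setminus B_r$, Lemma 3 gives $\mathbb Ee^{X_r}\le V^{|B_{r+1}|}$, where

$$X_r=\gamma_TS_r-K(S_{r+1}-S_r)=(\gamma_T+K)(S_r-qS_{r+1}).$$

The weights $\pi_r=(1-q)q^{r-1}$, for $r\ge1$, sum to one. Exchanging the order of summation gives

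$$\sum_{r\ge1}\pi_r|B_{r+1}|=N_{\mathrm{eff}}.\tag{8}$$

As $S_r\le T|B_r|$, the series $\sum_r\pi_rX_r$ converges absolutely. It telescopes to $(1-q)(\gamma_T+K)S_1=\gamma_TS_1$. By convexity of the exponential,

$$e^{\gamma_TS_1}V^{-N_{\mathrm{eff}}}\le\sum_{r\ge1}\pi_r\,e^{X_r}V^{-|B_{r+1}|}.$$

The right side has expectation at most 1, which proves (7). Markov's inequality gives the tail bound. Finally, (5) is Lemma 3 for the whole network, whose boundary is empty. □

**Corollary 1 (Rates).** *On a finite network, the following hold for both processes and almost every initial score.*

1. *If $\kappa>0$ and there is no habit, then $S(T)$ and $|\mathrm{Reg}^\mu(T)|$ are $O(nN\kappa^{-1}\log T)$.*
2. *If $\kappa=0$ and $\varepsilon_t=\varepsilon>0$, then $\limsup|\mathrm{Reg}^\mu(T)|/T\le\varepsilon$ and $S(T)=O(nN\varepsilon^{-1}\log T)$.*
3. *Let $f$ be positive with $f(T)\to\infty$. There is a habit, depending only on $f$, such that in every game with $\kappa=0$ all agents have no regret and $S(T)=o(f(T)\log T)$.*
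4. *If $\kappa=0$ and $\varepsilon_t=\sqrt{\log(et)/t}$, then $S(T)$ and $|\mathrm{Reg}^\mu(T)|$ are $O(nN\sqrt{T\log T})$.*

*Proof.* By (5), Markov's inequality and the Borel–Cantelli lemma, almost surely

$$S(T)\le(nN+2)\log(1+2T)/\gamma_T$$

for all large integers $T$. Both processes satisfy $|\mathrm{Reg}^\mu|\le D^\mu+H+2S$. Parts 1, 2 and 4 follow by substitution. For part 3 take

$$\varepsilon_t=\min\Big\{1,\ \max\big\{t^{-1/2},\ \sup_{\tau\ge t}f(\tau)^{-1/2}\big\}\Big\}.$$

Then $H(T)=o(T)$ and $S(T)=O\big(\sqrt{\min\{T,f(T)\}}\,\log T\big)$. □

**Corollary 2 (Any Number of Agents).** *Let $z^\mu=0$, and suppose that $|B_r(\mu)|\le C(1+r)^p$ for all $r$, where $p\ge1$ is an integer. Under NA-DTFP, for $T\ge2$:*

1. *If $\kappa>0$ and there is no habit, then $\mathbb E|\mathrm{Reg}^\mu(T)|=O(\log^{p+1}T)$.*
2. *If $\kappa=0$ and $\varepsilon_t=t^{-1/(p+2)}$, then $\mathbb E|\mathrm{Reg}^\mu(T)|=O\big(T^{\frac{p+1}{p+2}}\log^{p+1}T\big)$.*

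*The constants depend only on $C$, $p$, $n$ and $\kappa$. The same orders hold almost surely, so $\mu$ has no regret even when the network is infinite.*

*Proof.* We have $(r+2)^p\le3^p\,r(r+1)\cdots(r+p-1)$ for $r\ge1$, and

$$\sum_{r\ge1}\pi_r\,r(r+1)\cdots(r+p-1)=p!\,(1-q)^{-p}.$$

So (8) gives $N_{\mathrm{eff}}\le C3^pp!\,(1+\log(nT)/\gamma_T)^p$. Insert this in (7) and use (6). Jensen's inequality gives the expectations. The tail bound with $\delta=T^{-2}$ and the Borel–Cantelli lemma give the almost sure statement. □

**Remark 3 (Equilibria).** Without self-loops, the empirical distribution of pure play violates each coarse correlated equilibrium (CCE) inequality by at most $\max_\mu\mathrm{Reg}^\mu(T)/T$. With self-loops, a deviation also changes the agent's own reference, which (1) ignores.

To reach the CCE set in that case, assume $N\ge2$ and put

$$\tilde A^\mu_{ij}=w^{\mu\mu}A^\mu_{ii}+(1-w^{\mu\mu})A^\mu_{ij}.$$

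Delete the self-loops and renormalise the rows of $W$. If $w^{\mu\mu}=1$, give $\mu$ any other agent as a neighbour. The new game has $\kappa=0$ and the same payoffs at pure profiles. So parts 3 and 4 of Corollary 1 give convergence to the CCE set in every finite NA game. □

**Remark 4 (Other Payoffs).** The aggregative form is used only to compute the effect of a self-loop. In any finite game with payoffs in $[0,1]$, replace $A^\mu\sigma^\mu$ by the vector of expected payoffs against the other agents. The results for $\kappa=0$ then hold with the same proofs. □

## 5 SHARPNESS OF THE BOUNDS

The bounds below hold for every piecewise constant path of pure profiles, even one chosen by a central coordinator. Such a path divides $[0,T]$ into at most $S(T)+1$ *stretches* on which the profile is constant.

### 5.1 Games without Self-Loops

**Proposition 1.** *In Matching Pennies, suppose that both agents satisfy $\mathrm{Reg}^\mu(t)\le c+\varepsilon t$ for all $t\le T$, where $c>0$. If $0<\varepsilon\le\frac14$, then*

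$$S(T)+1\ge\frac1{5\varepsilon}\log\Big(1+\frac{\varepsilon T}c\Big).$$

*If $\varepsilon=0$, then $S(T)+1\ge T/(4c)$.*

*Proof.* Let $X^\mu(t)$ be the integral up to time $t$ of the action $\pm1$ of agent $\mu$. The best fixed action against agent $\mu$ earns $(t+|X^\mu|)/2$, and the two realised payoffs sum to $t$. Hence

$$\mathrm{Reg}^1+\mathrm{Reg}^2=\tfrac12\big(|X^1|+|X^2|\big).$$

Put $\rho(t)=c+\varepsilon t$. On a stretch $[a,b]$ each $X^\mu$ changes by $\pm(b-a)$, so

$$b-a\le2\rho(a)+2\rho(b).$$

For $\varepsilon=0$, every stretch therefore has length at most $4c$. For $\varepsilon>0$, multiplying by $\varepsilon$ gives

$$\frac{\rho(b)}{\rho(a)}\le\frac{1+2\varepsilon}{1-2\varepsilon}\le e^{5\varepsilon}.$$

Multiply these inequalities over all stretches. □

This has three consequences.

- On $N/2$ disjoint copies of the game, keeping regret below $1+\varepsilon t$ requires $\Omega(N\varepsilon^{-1}\log T)$ switches as $T\to\infty$. Theorem 1, with $z^\mu=0$ and constant habit $\varepsilon$, matches this up to an absolute constant.
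- If both agents have no regret, the hypothesis holds for every $\varepsilon>0$ with a suitable $c$. Hence $S(T)/\log T\to\infty$, and the condition on $f$ in Corollary 1 is necessary.
- The largest regret up to time $T$, plus $S(T)$, is at least $\sqrt T-1$.

### 5.2 Games with Self-Loops

**Proposition 2.** *(a) There is an NA game with $\kappa>0$ in which any pure path whose regrets stay below $c>0$ on $[0,T]$ satisfies $S(T)+1\ge\log_4(1+T/c)$.*

*(b) For every $\kappa\in[-2,0)$ there is an NA game with reinforcement $\kappa$ in which every pure path has regret at least $|\kappa|T/4$.*

*Proof.* (a) Take two agents with all weights equal to $\frac12$, and three actions modulo 3. Both use the matrix with $A_{ii}=\frac23$, $A_{i+1,i}=1$ and $A_{i,i+1}=0$. Then $\kappa=\frac16$.

Up to exchanging the agents, every profile has the form $(i,i)$ or $(i,i+1)$. In either case, action $i+1$ earns at least $\frac13$ more than action $i$ against the reference. At the end of a stretch $[a,b]$, some agent therefore has regret at least $(b-a)/3-a$. This gives $b+c\le4(a+c)$, and we multiply over all stretches.

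(b) Take one agent with a self-loop of weight 1 and two actions. Let the diagonal payoffs be 0 and the other two be $|\kappa|/2$. Pure play earns nothing, while one of the fixed actions earns at least $|\kappa|T/4$. □

## 6 CONCLUDING REMARKS

We have strengthened the no-regret theorem of [13] to one that allows for switching costs and holds in discrete time. Reinforcing self-loops make both regret and communication logarithmic. Where self-loops are absent, a vanishing habit gives no regret with the least possible order of communication.

Our discrete time result requires neighbours to take turns and agents to track their own action within a turn. We make no claim about standard simultaneous FP. The bounds on switching hold for almost every initial score, rather than for all.

Three quantitative questions remain. The first is the correct dependence on the number of actions. The second is whether the factor $\sqrt{\log T}$ in part 4 of Corollary 1 is needed. The third concerns networks of exponential growth. By (5), the expected number of switches of the average agent is at most $n\log(1+2T)/\gamma_T$ on every finite network. We do not know whether a bound independent of $N$ holds for each agent on every network of bounded degree.

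## REFERENCES

[1] O. Abbadi, R. Laraki and P. Mertikopoulos. 2026. Constant regret in general games via higher-order optimism. arXiv:2609.04113.

[2] J. Abernethy, J. Lazarsfeld and A. Wibisono. 2026. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768.

[3] J. Altschuler and K. Talwar. 2018. Online learning over a finite action set with limited switching. In *COLT*.

[4] J. P. Bailey, G. Gidel and G. Piliouras. 2020. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. In *COLT*.

[5] U. Berger. 2007. Brown's original fictitious play. *Journal of Economic Theory* 135, 572–578.

[6] Y. K. Cheung and G. Piliouras. 2019. Vortices instead of equilibria in minmax optimization: Chaos and butterfly effects of online learning in zero-sum games. In *COLT*.

[7] C. Daskalakis and Q. Pan. 2014. A counter-example to Karlin's strong conjecture for fictitious play. In *FOCS*, 11–20.

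[8] M. di Bernardo, C. J. Budd, A. R. Champneys and P. Kowalczyk. 2008. *Piecewise-smooth Dynamical Systems*. Springer.

[9] C. Ewerhart and K. Valkanova. 2020. Fictitious play in networks. *Games and Economic Behavior* 123, 182–206.

[10] L. Flokas, E.-V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos and G. Piliouras. 2020. No-regret learning and mixed Nash equilibria: They do not mix. In *NeurIPS*.

[11] D. Fudenberg and D. K. Levine. 1995. Consistency and cautious fictitious play. *Journal of Economic Dynamics and Control* 19, 1065–1089.

[12] R. A. Holley and D. W. Stroock. 1977. In one and two dimensions, every stationary measure for a stochastic Ising model is a Gibbs state. *Communications in Mathematical Physics* 55, 37–45.

[13] A. Hussain and F. Belardinelli. 2022. Equilibria and convergence of fictitious play on network aggregative games. In *Adaptive and Learning Agents Workshop*.

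[14] A. Kalai and S. Vempala. 2005. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71, 291–307.

[15] Z. Li and A. Tewari. 2018. Sampled fictitious play is Hannan consistent. *Games and Economic Behavior* 109. arXiv:1610.01687.

[16] M. Liu, G. Farina and A. Ozdaglar. 2026. Constant individual regret in general games. arXiv:2608.31166.

[17] J. R. Marden, G. Arslan and J. S. Shamma. 2009. Joint strategy fictitious play with inertia for potential games. *IEEE Transactions on Automatic Control* 54, 208–220.

[18] P. Mertikopoulos and W. H. Sandholm. 2016. Learning in games via reinforcement and regularization. *Mathematics of Operations Research* 41, 1297–1324.

[19] D. Monderer, D. Samet and A. Sela. 1997. Belief affirming in learning processes. *Journal of Economic Theory* 73, 438–452.

[20] G. Ostrovski and S. van Strien. 2014. Payoff performance of fictitious play. *Journal of Dynamics and Games* 1, 621–638.

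[21] F. Parise, B. Gentile, S. Grammatico and J. Lygeros. 2015. Network aggregative games: Distributed convergence to Nash equilibria. In *CDC*, 2295–2300.

[22] A. Soleymani and G. Piliouras. 2026. Multiplicative optimism for constant regret in games. arXiv:2609.21976.

[23] S. van Strien. 2011. Hamiltonian flows with random-walk behaviour originating from zero-sum games and fictitious play. *Nonlinearity* 24, 1715–1742.

[24] Y. Wang. 2025. Tie-breaking agnostic lower bound for fictitious play. arXiv:2507.09902.

## SUPPLEMENTARY MATERIAL

### S1 Proof of Lemma 2

Put $\theta=\kappa+2\varepsilon_t>0$, so that $e^{\gamma_t}=1+\theta$. For a pure profile $s$ of $\Lambda$, let $C_s$ be the open cone of scores at which each $s^\mu$ is the unique leader. In $C_s$ the score moves with the constant velocity $F_s$ given by

$$F_s^\mu=A^\mu\sigma^\mu(s)+\varepsilon_te_{s^\mu}.$$

A point outside these cones is a *simple tie* if one agent has exactly two leaders and all others have one. Otherwise it is a *multiple tie*. The multiple ties lie in finitely many linear subspaces of codimension two.

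**Step 1: crossing a simple tie.** Let $s'$ be obtained from $s$ by changing the action of $\mu$ from $i$ to $j$. Put

$$g(y)=y^\mu_j-y^\mu_i,\qquad a=g(F_s),\qquad b=g(F_{s'}).$$

Since payoffs lie in $[0,1]$,

$$a\le1,\qquad b-a=w^{\mu\mu}\big(A^\mu_{ii}+A^\mu_{jj}-A^\mu_{ij}-A^\mu_{ji}\big)+2\varepsilon_t\ge\theta.\tag{9}$$

Suppose that a path reaches a simple tie between $s$ and $s'$ from within $C_s$. Then $a>0$, and so $b>0$. Near the tie, the other agents keep their actions and $\mu$ can mix only $i$ and $j$. The velocity is therefore a convex combination of $F_s$ and $F_{s'}$, and $g$ increases at rate at least $a$. Hence the only continuation enters $C_{s'}$ at once, with velocity $F_{s'}$.

Thus every start in a cone has a unique pure orbit, until it meets a multiple tie or its switching times accumulate.

**Step 2: orbits do not merge.** An orbit can reach the tie above from $C_s$ only if $a>0$, and from $C_{s'}$ only if $b<0$. By (9) these conditions are incompatible. So the incoming velocity is determined at every simple tie that is reached, as it is inside every cone.

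Suppose that two orbits, each with finitely many simple switches, agree at a positive time. By the last paragraph they agree on an interval ending at that time. By continuity they agree at the left end of the largest such interval, which must therefore be time 0.

**Step 3: the determinant.** Fix an itinerary $s_0,\dots,s_k$ followed by some orbit. On leg $l$, write the orbit as $\tau\mapsto x_l+\tau F_{s_l}$, so that $x_0=y$. Let $g_l,a_l,b_l$ be the quantities of Step 1 for switch $l$. That switch occurs at time

$$\tau_l=-g_l(x_{l-1})/a_l=-g_l(x_l)/b_l.\tag{10}$$

Continuity at $\tau_l$ gives

$$x_l=x_{l-1}+\frac{g_l(x_{l-1})}{a_l}\big(F_{s_l}-F_{s_{l-1}}\big).$$

This linear map is a rank one perturbation of the identity. By (9), its determinant is

$$1+\frac{b_l-a_l}{a_l}\ge1+\theta.$$

The starts that follow a given itinerary form a Borel set. On that set, $x_k$ is an invertible linear function of $y$ with determinant at least $(1+\theta)^k$.

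**Step 4: exceptional starts are null.** If leg $k$ ends at a multiple tie, then $x_k\in L+\mathbb RF_{s_k}$ for one of the subspaces $L$ of codimension two. If the orbit is at a tie at time 1 on leg $k$, then $x_k+F_{s_k}$ lies in one of finitely many hyperplanes. Both conditions confine $x_k$, and hence $y$, to a null set. There are only countably many finite itineraries.

It remains to exclude infinitely many switches. Fix a bounded set $Q$ of starts. Let $E_k\subseteq Q$ consist of those that make at least $k$ simple switches before time 1. On $E_k$ we have $\|x_k-y\|\le2\max_s\|F_s\|$. So $x_k$ lies in a ball $Q'$ that does not depend on $k$.

By (10), the triple $(x_k,s_{k-1},s_k)$ determines the time and place of switch $k$. By Step 2 it then determines $y$. Thus $y\mapsto x_k$ is at most $n^{2|\Lambda|}$-to-one on $E_k$. Step 3 gives

$$(1+\theta)^k\operatorname{vol}(E_k)\le n^{2|\Lambda|}\operatorname{vol}(Q').$$

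Hence $\bigcap_kE_k$ is null.

**Step 5: change of variables.** Partition the remaining starts by their full itinerary on $[0,1]$. On a part with $k$ switches, $\Psi(y)=x_k+F_{s_k}$ is affine with determinant at least $e^{\gamma_tk}$. By Step 2, different parts have disjoint images. Changing variables on each part and summing proves (3). □

### S2 Proof of Lemma 3

A *script* $h$ prescribes the displayed actions $s^\nu_0,\dots,s^\nu_T$ of every $\nu\in\partial\Lambda$, where $s_0^\nu$ is the action displayed initially. Let $|h|$ be its total number of changes of action. Run the agents of $\Lambda$ against a fixed script, and let $S^h$ be their number of switches in $T$ rounds. This is a function of their own initial scores only.

**Step 1: a fixed script.** Agents of one colour do not read each other, so we may perform their turns one at a time. A turn of $\mu$ changes only $y^\mu$. It does so by a map of Lemma 2 for the set $\{\mu\}$, and the choice of map depends only on the script and the other agents' scores.

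By Fubini's theorem, (3) therefore holds for this turn as a map of $\mathbb R^{n|\Lambda|}$. Compose all the turns, and choose $\phi$ as in the proof of Theorem 1. The scripted run is then almost surely well defined, and with $V=(1+2T)^n$,

$$\mathbb E\,e^{\gamma_TS^h}\le V^{|\Lambda|}.\tag{11}$$

**Step 2: the true run is well defined.** Apply Step 1 to each single agent and each finite script. These are countably many cases. So, almost surely, every agent's turns are well defined against every script. Induction over rounds and colours now constructs the true run, also on an infinite network.

**Step 3: summing over scripts.** The true run on $\Lambda$ equals the scripted run for the script that $\partial\Lambda$ actually produces. That script has at most $S_{\partial\Lambda}(T)$ changes. Therefore, almost surely,

$$e^{\gamma_TS_\Lambda(T)}(nT)^{-S_{\partial\Lambda}(T)}\le\sum_h(nT)^{-|h|}\,e^{\gamma_TS^h}.\tag{12}$$

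Each agent of $\partial\Lambda$ has $n$ possible initial actions. In each round they either keep their action or change to one of $n-1$ others. Hence

$$\sum_h(nT)^{-|h|}=\Big[n\Big(1+\frac{n-1}{nT}\Big)^T\Big]^{|\partial\Lambda|}\le(en)^{|\partial\Lambda|}\le V^{|\partial\Lambda|},$$

since $en\le3^n\le V$. Taking expectations in (12) and using (11) proves (4). □
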